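# The Limit of Odds-Ratio Recovery under Selection Bias for Count-Valued Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which causal diagrams with unmeasured variables allow an odds ratio (OR) to be recovered from selection-biased data. We assume that the treatment is a parent of the outcome, that the covariates are pre-treatment, that the selected distribution is strictly positive, and that every measured variable, treatment and outcome included, ranges over the nonnegative integers. Two path conditions, testable in linear time, decide the question. If both hold, an explicit formula gives the OR. If either fails, then arbitrarily close to any selected distribution lies one that is compatible with *every* positive value of the OR. We prove the same dichotomy for the causal OR when the treatment is an ancestor of selection. For the marginal OR, it follows that the criterion of Bareinboim and Pearl (2012) cannot be improved on infinite ranges, although it is incomplete on finite ones. In a design with two independent screens we locate the transition: a finite $p$-th moment of the inverse selection weights guarantees recovery if and only if $p\ge2$.

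## 1 Introduction

The odds ratio survives many sampling schemes that distort other measures of association. Cornfield (1951) observed this for sampling on the outcome. Didelez et al. (2010), building on Whittemore (1978), extended it to diagrams in which one can collapse over auxiliary variables one at a time. Bareinboim and Pearl (2012) stated that this sufficient condition is also necessary, even when some variables are unmeasured.

To see why necessity is delicate, consider Fig. 1(a). A treatment $X$ causes $W_1$ side effects, a disease $Y$ causes $W_2$ symptomatic episodes, and unmeasured frailty $U$ affects both counts. Side effects lead to $M$ referrals. Referrals and episodes together determine entry into the study, $S=1$.

> (a) $X\to Y,\qquad X\to W_1\leftarrow U\to W_2\leftarrow Y,\qquad W_1\to M\to S\leftarrow W_2$
>
> (b) $X\to Y,\qquad X\to W_1\leftarrow U\to W_2\leftarrow Y,\qquad W_1\to S\leftarrow W_2$
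>
> (c) $X\to Y\to W\to S,\qquad X\leftarrow U_1\to C\leftarrow U_2\to W$
>
> Figure 1: Three diagrams. The variables $U,U_1,U_2$ are unmeasured.

No sequence of collapses works in Fig. 1(a). Yet we will see that positive data determine the OR whenever $W_1$ or $W_2$ has finite range. The published necessity argument, which is written for finite tables, therefore cannot be completed in that setting. It uses the selected distribution of one model as the population of another, and that distribution need not be compatible with the diagram. We ask how much room for improvement remains when the analyst assumes no upper bound on the measured variables.

Later work has mostly addressed other targets. Bareinboim et al. (2014) treat conditional distributions, while Bareinboim and Tian (2015) and Correa et al. (2019) treat interventional distributions. An OR can be recoverable when these are not. Chen and Mooij (2026) allow general state spaces, but study effects within the selected population. Evans and Didelez (2015) and Armen and Evans (2018) study algebraic constraints on selected finite tables, which can yield generic identification. We know of no published lower bound for the OR that accounts for such constraints.

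### Contributions

In Section 2, we give a linear-time criterion and a recovery formula for the covariate-specific OR (Theorem 1). Our main result is the matching lower bound (Theorem 2). For positive count-valued models, failure of the criterion produces a dense set of selected distributions that exclude no value of the OR.

In Section 3, we prove the same dichotomy for the causal OR, provided the treatment is an ancestor of $S$ (Theorem 3).

In Section 4, we consider Fig. 1(b) with a selection probability that factorizes. There, finite variance of the inverse selection weights is the exact moment threshold for recovery (Theorem 4).

## 2 Selection on a confounded pair and its graphical generalization

Let $G$ be a finite DAG with measured nodes $\mathbf V$, unmeasured nodes $\mathbf U$ and a childless binary node $S$. **Throughout, $G$ contains the arrow $X\to Y$ between two measured nodes, and $\mathbf C\subseteq\mathbf V$ consists of non-descendants of $X$.** Put $\mathbf K=\{X,Y\}\cup\mathbf C$. Ancestor sets $An(\cdot)$ include their arguments. The graph $G_{\underline Y}$ is $G$ without the arrows leaving $Y$.

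**Definition 1** (Models). *A model gives each node a finite or countable range and a mechanism $P(w\mid pa_w)$. Its selected law is $F(\mathbf v)=P(\mathbf v\mid S=1)$. The model is positive if $P(\mathbf v,S=1)>0$ for all $\mathbf v$. It is count-valued if every measured node has range $\mathbb N=\{0,1,2,\dots\}$.*

Fix two levels of $X$ and two levels of $Y$, labelled $0$ and $1$, and fix a value $\mathbf c$. For a positive function $f(x,y)$, write

$$\operatorname{cr}f=\frac{f(1,1)\,f(0,0)}{f(1,0)\,f(0,1)}.$$

The target is $OR=\operatorname{cr}P(x,y,\mathbf c)$.

**Definition 2** (Recoverability and vacuity). *A positive quantity is recoverable in a class of models if any two members with the same selected law agree on it. It is densely vacuous in $G$ if the following holds. For every positive count-valued model, with selected law $F_0$, and every $\varepsilon>0$, there is a single law $F$ within total variation distance $\varepsilon$ of $F_0$ such that the quantity takes every value in $(0,\infty)$ on the positive count-valued models with selected law $F$.*

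We say that *sequential collapsibility* holds if there are measured nodes $Z_1,\dots,Z_n$ such that, with $Z_{n+1}=S$, each $Z_j$ satisfies one of the d-separations

$$(Z_j\perp\!\!\!\perp X\mid Y,\mathbf C,Z_1,\dots,Z_{j-1})\quad\text{or}\quad(Z_j\perp\!\!\!\perp Y\mid X,\mathbf C,Z_1,\dots,Z_{j-1}).$$

This is the condition in Theorem 1 of Bareinboim and Pearl (2012). It implies recoverability in positive models, because each added conditioning event multiplies the $(x,y)$ table by a function of $x$ alone or of $y$ alone.

We begin with the example.

**Proposition 1.** *In Fig. 1(a), the marginal OR is recoverable among positive models in which $W_1$ or $W_2$ has finite range.*

*Proof.* The selected law is proportional to

$$P(x,y)\,P(w_1,w_2\mid x,y)\,P(m\mid w_1)\,P(S=1\mid m,w_2).$$

Suppose $P$ and $P'$ have the same selected law. Fixing one value of $m$ gives positive functions $f_1,f_2$ with

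$$P(x,y)P(w_1,w_2\mid x,y)f_2(w_2)=P'(x,y)P'(w_1,w_2\mid x,y)f_1(w_1).$$

The diagram implies $W_2\perp\!\!\!\perp X\mid Y$ and $W_1\perp\!\!\!\perp Y\mid X$. Summing over $w_1,w_2$ therefore yields

$$P(x,y)\sum_{w_2}P(w_2\mid y)f_2(w_2)=P'(x,y)\sum_{w_1}P'(w_1\mid x)f_1(w_1).\tag{1}$$

One sum is finite, so both are. Hence $P(x,y)/P'(x,y)$ is a function of $x$ times a function of $y$, and the ORs agree. □

On infinite ranges, (1) may read $\infty=\infty$. The next definition isolates the feature of Fig. 1(a) that then prevents recovery. It is a kind of inducing path (Verma and Pearl, 1990; Richardson and Spirtes, 2002).

**Definition 3** (Bridge). *A bridge is a path between $X$ and $Y$, contained in $An(S)$, whose edge at $Y$ points away from $Y$ and whose measured interior nodes are all colliders.*

Our criterion consists of two conditions:

1. $(Y\perp\!\!\!\perp S\mid X,\mathbf C)$ holds in $G_{\underline Y}$.
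2. $G$ has no bridge.

Both can be tested in linear time. The first is one d-separation query. For the second, keep the arrows within $An(S)\setminus\{Y\}$ whose tail is $X$ or is unmeasured. A bridge exists exactly when these arrows, taken as undirected edges, connect $X$ to a child of $Y$.

The recovery formula uses three sets:

- $\mathbf L$ consists of the nodes of $An(\mathbf K)\setminus\mathbf K$ that are d-connected to $Y$ given $X,\mathbf C$.
- $\mathbf D$ consists of $Y$ and the nodes of $\mathbf K$ that have a parent in $\mathbf L$.
- $\mathbf O$ consists of the measured nodes of $An(\mathbf K\cup\{S\})\setminus\mathbf L$.

Let $\mathbf O_0=\mathbf O\cap An(S)$. List the rest of $\mathbf O$ in topological order as $T_1,\dots,T_r$, and put $\mathbf O_j=\mathbf O_0\cup\{T_1,\dots,T_j\}$.

**Theorem 1** (Recovery). *Suppose Conditions 1 and 2 hold and the model is positive. If $Y\notin An(S)$, then $OR=\operatorname{cr}F(x,y,\mathbf c)$. Otherwise*

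$$OR=\operatorname{cr}\Big[F(\mathbf o_0)\prod_{j:\,T_j\in\mathbf D}F(t_j\mid\mathbf o_{j-1})\Big],\tag{2}$$

*where $\mathbf C=\mathbf c$ and the variables in $\mathbf O\setminus\mathbf K$ are held at any fixed values.*

*Proof.* See Appendix. □

**Theorem 2** (Lower bound). *If Condition 1 or Condition 2 fails, the OR is densely vacuous in $G$.*

*Proof.* See Appendix. □

**Corollary 1.** *The OR is recoverable among positive count-valued models if and only if Conditions 1 and 2 hold. When $\mathbf C\subseteq An(S)$, and in particular when $\mathbf C=\emptyset$, these conditions are equivalent to sequential collapsibility.*

*Proof.* See Appendix. □

To illustrate, Fig. 1(a) contains the bridge $X\to W_1\leftarrow U\to W_2\leftarrow Y$. Its OR is determined by every positive finite table, however large, while some positive infinite tables leave it completely undetermined.

Fig. 1(c), with $\mathbf C=\{C\}$, shows why the last claim of the corollary needs its hypothesis. Given $C$, neither $W$ nor $S$ can start a collapsing sequence. But $C\notin An(S)$, so there is no bridge, and (2) recovers the OR.

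Density has a statistical consequence in the style of Bahadur and Savage (1956).

**Corollary 2.** *Suppose Condition 1 or 2 fails. Let $I$ be a confidence set for the OR, computed from $n$ independent selected records, with coverage at least $1-\alpha$ in all positive count-valued models. Then in every such model, every $\theta>0$ belongs to $I$ with probability at least $1-\alpha$.*

*Proof.* Take $F_0$ and $F$ as in Definition 2. Coverage gives $F^n(\theta\in I)\ge1-\alpha$, so $F_0^n(\theta\in I)\ge1-\alpha-n\varepsilon$. Let $\varepsilon\to0$. □

## 3 The causal odds ratio

The causal OR is $COR=\operatorname{cr}P(y\mid do(x),\mathbf c)$. It equals the OR when $\mathbf C$ blocks all back-door paths from $X$ to $Y$ (Pearl, 2009). Didelez et al. (2010) and Bareinboim and Pearl (2012) use this to give recovered ORs a causal meaning.

Without selection, many effects are identified by other routes, such as the front-door formula. The next result shows that, for count-valued variables, no other route remains once selection is downstream of the treatment.

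**Theorem 3.** *Let $X\in An(S)$. The COR is recoverable among positive count-valued models if and only if Conditions 1 and 2 hold and $\mathbf C$ blocks every back-door path from $X$ to $Y$. Otherwise it is densely vacuous.*

*Proof.* See Appendix. □

## 4 Recovery under moment restrictions on the weights

Equation (1) needs only a convergent sum, so a restriction on tails can replace finiteness. Consider Fig. 1(b) with binary $X,Y$ and with $W_1,W_2$ ranging over $\mathbb N$. Suppose that a unit must pass two independent screens:

$$P(S=1\mid w_1,w_2)=s_1(w_1)\,s_2(w_2).$$

The functions $s_1,s_2$ are unknown. The inverse selection weight is $\omega=1/(s_1s_2)$.

**Theorem 4** (Moment threshold). *Let $p\ge1$. Among positive two-screen models with $E_F[\omega^p]<\infty$, the marginal OR is recoverable if and only if $p\ge2$. For each $p<2$, two such models share a selected law and have ORs $1$ and $4$.*

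*Proof.* See Appendix. □

### Remarks on the construction

Along a bridge, the colliders can imitate an association between $X$ and $Y$. Their hidden causes guess the values of $X$ and $Y$, and units with wrong guesses are discarded. This is the detection loophole of Bell experiments (Pearle, 1970).

Positivity forbids discarding those units outright. We give them a new symbol that is rarely selected. The competing model must now reproduce this symbol, which it does by guessing in turn, and its own failures receive another new symbol. On a finite range the process must stop with a discrepancy. On an infinite range every discrepancy is repaired at the next stage, as in Hilbert's hotel. An infinite product of such pairs of models then gives a continuum of ORs with one selected law.

The construction uses selection probabilities that approach zero, and it may use the infinite ranges of $X$, $Y$ and $\mathbf C$. Theorems 2 and 3 make no claim about classes in which some ranges are known to be finite.

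## 5 Conclusion

For positive count-valued models with $X\to Y$ and pre-treatment covariates, two path conditions separate the diagrams that always determine the OR from those in which the data may not restrict it at all. For the marginal OR, this boundary is sequential collapsibility. A guarantee of recovery beyond it must rest on information that the diagram does not carry, such as a finite range or, in the two-screen design, weights of finite variance.

## Appendix – Proofs

No proper descendant of $Y$ lies in $An(\mathbf K)$, and we use this repeatedly. A *family* is a node together with its parents. The moral graph joins any two nodes that share a family. Sets $\mathbf A,\mathbf B$ are d-separated by $\mathbf Z$ exactly when $\mathbf Z$ separates them in the moral graph of $An(\mathbf A\cup\mathbf B\cup\mathbf Z)$ (Lauritzen et al., 1990).

### Theorem 1

Suppose first that $Y\notin An(S)$. A path to $S$ that starts with an arrow out of $Y$ has a collider that is a proper descendant of $Y$, so it is blocked given $X,\mathbf C$. Condition 1 blocks the other paths. Thus $Y\perp\!\!\!\perp S\mid X,\mathbf C$, which gives the claim.

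Now let $Y\in An(S)$. We group mechanisms as in the c-component factorization of Tian and Pearl (2002). The set $\mathbf L\cup\{Y\}$ is the component of $Y$ in the moral graph of $An(\mathbf K)$ after $X$ and $\mathbf C$ are deleted. We need two facts.

**(a)** Every parent of a node of $\mathbf L\cup\mathbf D$ lies in $\mathbf L\cup\mathbf K$. Indeed, it shares a family with a node of $\mathbf L\cup\{Y\}$.

**(b)** Every child in $An(\mathbf K\cup\{S\})$ of a node of $\mathbf L$ lies in $\mathbf L\cup\mathbf D$. This is immediate for a child in $An(\mathbf K)$. Any other child has a directed path to $S$ that avoids $\mathbf K$. By moralization in $G_{\underline Y}$, that path would contradict Condition 1.

Define

$$\Phi=\sum_{\mathbf l}\ \prod_{W\in\mathbf L\cup\mathbf D}P(w\mid pa_w).$$

By (a) and (b), $P(x,y,\mathbf c)$ is $\Phi$ times a factor formed from the other mechanisms of $An(\mathbf K)$. That factor does not involve $y$, so $OR=\operatorname{cr}\Phi$.

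Let $\mathbf A_j=An(\mathbf O_j\cup\{S\})$, so that $\mathbf A_j\cap\mathbf O=\mathbf O_j$. In the same way,

$$P(\mathbf o_j,S=1)=\Phi_j\Psi_j.$$

Here $\Phi_j$ collects the mechanisms of $\mathbf A_j\cap(\mathbf L\cup\mathbf D)$, summed over $\mathbf A_j\cap\mathbf L$. The factor $\Psi_j$ collects the other mechanisms of $\mathbf A_j$, summed over the remaining unmeasured nodes. Both are positive, and $\Phi_r=\Phi$.

The set $\mathbf A_j\setminus\mathbf A_{j-1}$ consists of $T_j$ and of nodes outside $\mathbf O$ that reach $T_j$ through nodes outside $\mathbf O$. If $T_j\in\mathbf D$, all of them lie in $\mathbf L\cup\mathbf D$ by (a). Then $\Psi_j=\Psi_{j-1}$, so $\Phi_j/\Phi_{j-1}=F(t_j\mid\mathbf o_{j-1})$. If $T_j\notin\mathbf D$, none of them lies in $\mathbf L\cup\mathbf D$ by (b), so $\Phi_j=\Phi_{j-1}$. The bracket in (2) therefore equals $\Phi\Psi_0/P(S=1)$.

It remains to show that $\operatorname{cr}\Psi_0=1$. Partition $An(S)\setminus(\mathbf L\cup\mathbf D)$ into *classes*, the connected components under arrows with unmeasured tails. Then $\Psi_0$ has one factor for each class, and that factor involves only members of the class and their parents.

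**(c)** No class has both $X$ and $Y$ among its members and their parents.

Suppose one does. As $Y\in\mathbf D$, the class contains a child of $Y$. Within the class, take a path of arrows with unmeasured tails that ends at this child. Start it at $X$ if $X$ belongs to the class, and at a child of $X$ otherwise. Append the arrow from $Y$ and, if needed, the arrow from $X$. No measured interior node is the tail of an edge on the resulting path. It is therefore a bridge, contrary to Condition 2.

By (c), each factor of $\Psi_0$ is free of $x$ or free of $y$. □

### Corollary 1

The first claim combines Theorems 1 and 2. Sequential collapsibility implies recoverability, and hence both conditions.

Conversely, assume both conditions and $\mathbf C\subseteq An(S)$. If $Y\notin An(S)$, the empty sequence works. Otherwise $\mathbf K\subseteq An(S)$. List the nodes of $\mathbf O\setminus\mathbf K$ that lie in $An(\mathbf K)$, then the rest of $\mathbf O\setminus\mathbf K$ in topological order, then $S$.

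A node of the first group lies outside $\mathbf L$. By moralization, it is separated from $Y$ given $X$, $\mathbf C$ and its predecessors.

Let $Z$ be a later node, with predecessors $\mathbf Z'$. It has no child in $An(\mathbf K\cup\mathbf Z'\cup\{Z\})$. In the moral graph of this set, consider a path from $Z$ whose interior avoids $\mathbf K\cup\mathbf Z'$, and hence avoids $\mathbf O$. Its first edge lies in the family of $Z$. If an interior node lies in the family of a member of $Z$'s class, it is outside $\mathbf L$ by (b). It is then unmeasured, so it and its children belong to that class, using (a). By induction, every edge of the path lies in the family of a member of the class.

By (c), such paths cannot reach both $X$ and $Y$. This gives one of the two required separations. □

### Theorem 2

We add coordinates to the variables of a given model. Lemmas 1–3 set up this operation, and Lemma 4 is the main construction.

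A node *sees* $X$ if it is $X$, or is reached from $X$ by a directed path with unmeasured interior. Seeing $Y$ is defined in the same way.

An *overlay* $g$ is a model on $G$ with an external input $e=(\xi,\eta)\in\{0,1\}^2$. A mechanism may depend on $\xi$ only if its node sees $X$, and on $\eta$ only if its node sees $Y$. We call the values in an overlay *marks*. Every node other than $S$ has a distinguished mark $0$, possibly its only one. A mark with several components is $0$ when all its components are. Writing $\mathbf a$ for the measured marks, we require $g(\mathbf a,S=1\mid e)>0$ for all $\mathbf a,e$.

Two overlays with the same measured ranges are *twins* if their functions $g(\mathbf a,S=1\mid e)$ differ by a constant factor, independent of $\mathbf a$ and $e$. An overlay is *$\delta$-quiet* if, for each $e$, the probability that $S=1$ and all marks, measured or not, are $0$ is at least $1-\delta$. Put

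$$\rho(g)=\operatorname{cr}g(\mathbf a_{\mathbf K}=0\mid e),\qquad \rho^{do}(g)=\operatorname{cr}g(\mathbf a_{\mathbf K\setminus X}=0\mid do(a_X=0),e).$$

**Lemma 1** (Attachment). *Suppose that for each $\varepsilon>0$ there is a collection of pairwise twin overlays, one of them $\varepsilon$-quiet, on which $\rho$ takes every positive value. Then the OR is densely vacuous. The same holds for $\rho^{do}$ and the COR.*

*Proof.* Let $P_0$ be a positive count-valued model, and let $g$ belong to the collection. Each node first draws a base value according to $P_0$ and then a mark according to $g$. The inputs are $\xi=1\{\text{base value of }X=1\}$ and $\eta=1\{\text{base value of }Y=1\}$. Unmeasured nodes also store the input bits that they see. The node $S$ accepts with the product of the two acceptance probabilities.

This defines a positive model on $G$, with

$$P(\mathbf v,\mathbf a,S=1)=P_0(\mathbf v,S=1)\,g(\mathbf a,S=1\mid e).$$

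Twins thus give the same selected law $F$. For $x,y\in\{0,1\}$ we also have

$$P(x,y,\mathbf c,\mathbf a_{\mathbf K}=0)=P_0(x,y,\mathbf c)\,g(\mathbf a_{\mathbf K}=0\mid x,y).$$

So at the levels with zero marks, the OR is that of $P_0$ multiplied by $\rho(g)$. Deleting the mechanism of $X$ shows likewise that the COR is multiplied by $\rho^{do}(g)$.

Computing $F$ from the quiet overlay gives $F(\mathbf v,0)\ge(1-\varepsilon)F_0(\mathbf v)$. Choose $n$ larger than all target levels, with $F_0(\{0,\dots,n\}^{\mathbf V})\ge1-\varepsilon$. Identify each enlarged measured range with $\mathbb N$ by a bijection that sends $(v,0)$ to $v$ for $v\le n$. Then $F$ is within $2\varepsilon$ of $F_0$. □

**Lemma 2** (Products). *Let $g_j$ be countably many overlays, with $g_j$ being $\delta_j$-quiet and $\sum_j\delta_j<\infty$. Run them independently on the same input, and accept when all accept. The result is a $(\sum_j\delta_j)$-quiet overlay, and $\rho$ and $\rho^{do}$ multiply. Two such products are twins if their corresponding factors are twins.*

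*Proof.* In $g_j$, a node whose parents have zero marks draws $0$ with probability at least $1-\delta_j$. By the Borel–Cantelli lemma, the product mechanisms map finitely supported sequences of marks to finitely supported sequences almost surely. We take these countable sets as the ranges.

Independence gives

$$g(\mathbf a,S=1\mid e)=\prod_jg_j(\mathbf a_j,S=1\mid e).$$

All factors are positive, and all but finitely many are at least $1-\delta_j$. The product therefore converges to a positive number. The same argument applies to the probabilities that define $\rho$ and $\rho^{do}$. For factorwise twins, the ratio of the two convergent products is a product of constants. Quietness follows from the union bound. □

**Lemma 3** (Relay). *Let $s_t$, for $t\in[0,1]$, be functions from a countable set into $(0,1]$, with $1/s_t$ affine in $t$. Let $0<\delta<1$. There are probability kernels $k_t(m\mid d)$ on $\mathbb Z$, functions $\sigma_t:\mathbb Z\to(0,1]$ and a positive function $\kappa$, independent of $t$, such that*

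$$k_t(m\mid d)\,\sigma_t(m)=s_t(d)\,\kappa(m\mid d).\tag{3}$$

*Moreover, $1/\sigma_t$ is affine in $t$, $\sigma_t(0)=1$, and $\kappa(0\mid d)\ge1-\delta$.*

*Proof.* Write $m^\pm=\max(\pm m,0)$ and set $1/\sigma_t(m)=1+(1-t)m^++tm^-$. Choose positive values $\kappa(m\mid d)$ for $m\ne0$, with mass at most $\delta/4$ on each half-line, such that

$$\sum_m\kappa(m\mid d)\,m^+=\frac1{s_0(d)}-1+\frac\delta2,\qquad \sum_m\kappa(m\mid d)\,m^-=\frac1{s_1(d)}-1+\frac\delta2 .$$

This is possible because the sequence $A(1-r)^2r^{m-1}$, $m\ge1$, has first moment $A$ and mass $A(1-r)$, which tends to $0$ as $r\uparrow1$. Choose $\kappa(0\mid d)$ to make the total mass $1-\delta/2$. Then $\sum_m\kappa(m\mid d)/\sigma_t(m)=1/s_t(d)$, so (3) defines a probability kernel. □

Suppose a node of $An(S)$ generates a component $d$. We *relay* $s_t(d)$ by applying Lemma 3 repeatedly along a directed path to $S$. Each interior node of the path draws a new component. The node $S$ multiplies its acceptance probability by the last $\sigma_t$, or by $s_t$ itself if there is no interior node. By (3), the selected probability is multiplied by

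$$s_t(d)\,\kappa_1(m_1\mid d)\,\kappa_2(m_2\mid m_1)\cdots,\tag{4}$$

in which only the first factor depends on $t$.

If the generating node is $S$, then $d$ is private randomness of $S$. Different relays use separate components, so their paths may overlap. When $Y\in An(S)$, we can also relay a function $s_t(e)$ of the input. In that case $Y$, which sees both bits, draws $m_1$.

For the main construction, a *chain* has $k\ge1$ stations and $h=\max(k-1,1)$ independent sources with countable ranges. Source $j$ is shared by stations $j$ and $j+1$, and is private to the only station if $k=1$. Station $1$ reads $\xi$ and station $k$ reads $\eta$. Each station outputs an integer determined by its sources and its input. Let $Q(\mathbf d\mid e)$ be the law of the outputs $\mathbf d\in\mathbb N^k$.

**Lemma 4** (Chains). *Let $\gamma,\delta>0$ and $e^*\in\{0,1\}^2$. There are two chains with everywhere positive laws $Q_0,Q_1$, functions $s_0,s_1:\mathbb N\to(0,1]$ equal to $1$ at $0$, and a constant $\beta>0$, such that for all $\mathbf d,e$,*

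$$Q_1(\mathbf d\mid e)\prod_js_1(d_j)=\beta\,\big(1+\gamma1\{e=e^*\}\big)\,Q_0(\mathbf d\mid e)\prod_js_0(d_j).\tag{5}$$

*In chain $b\in\{0,1\}$, with probability at least $1-h(\delta+b\gamma^{1/h})$, all sources take a distinguished blank value and all outputs are $0$.*

*Proof.* A source value is either blank or a pair $(\mathbf d,e)$. The *height* of $\mathbf d$, and of $(\mathbf d,e)$, is $\max_jd_j$. Blank has height $0$. In chain $b$, station $j$ follows three rules:

- If all its sources are blank, it outputs $0$.
- If all its sources show the same pair $(\mathbf d,e)$, and $e$ agrees with any input bits that the station reads, it outputs $d_j$.
- Otherwise it *fails*. It outputs the least integer of parity $b$ that is at least the height of each of its sources.

Every source of chain $b$ will have a law proportional to weights $w_b$. Let $\tilde Q_b$ be the output measure computed from the unnormalized weights. At height $0$, give blank the weight $1$ in both chains and put $w_1(\mathbf 0,e^*)=\gamma^{1/h}$. All other weights of height $0$ are zero.

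If no station fails, all sources agree, and their value is blank or matches the true input. If some station fails, then a station that sees a source of maximal height fails. This is clear when all sources agree. When they do not, take a maximal run of equal sources of maximal height. A station at its boundary sees two different values. Hence, after any failure, the height of the output is the least integer of parity $b$ that bounds all source heights.

Three facts follow.

(i) $\tilde Q_0(\mathbf 0\mid e)=1$ and $\tilde Q_1(\mathbf 0\mid e)=1+\gamma1\{e=e^*\}$.

(ii) If $\mathbf d$ has height $n\ge1$ and $n\not\equiv b\pmod 2$, then $\tilde Q_b(\mathbf d\mid e)=w_b(\mathbf d,e)^h$.

(iii) If $\mathbf d$ has height $n\ge1$ and $n\equiv b\pmod2$, then $\tilde Q_b(\mathbf d\mid e)\ge w_b(\mathbf d,e)^h$. Moreover, $\tilde Q_b(\mathbf d\mid e)$ depends only on the finitely many weights of height at most $n$.

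We now enforce (5) for $\tilde Q_0,\tilde Q_1$, with $\beta=1$, one height at a time. Height $0$ is settled by (i).

At height $n\ge1$, let $b$ be the parity of $n$. Give the pairs of height $n$ any positive weights $w_b$ with total at most $\delta2^{-n}$. By (iii), this fixes $\tilde Q_b$ at height $n$ and makes it positive. Put $s_{1-b}(n)=1$. By (ii), the required identity at height $n$ is

$$w_{1-b}(\mathbf d,e)^h=\big(1+\gamma1\{e=e^*\}\big)^{1-2b}\,\tilde Q_b(\mathbf d\mid e)\prod_j\frac{s_b(d_j)}{s_{1-b}(d_j)}.$$

Take this as the definition of $w_{1-b}$ at height $n$. Everything on the right is already fixed except $s_b(n)$, which occurs at least once as a factor. Choose $s_b(n)\in(0,1]$ so small that the new weights total at most $\delta2^{-n}$. By (i)–(iii), later steps do not disturb this identity.

The total weight $Z_b$ is at most $1+\delta+b\gamma^{1/h}$. Setting $Q_b=\tilde Q_b/Z_b^h$ gives (5). All sources are blank with probability $Z_b^{-h}\ge1-h(Z_b-1)$. □

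We now verify the hypothesis of Lemma 1 in each case of the theorem. Fix positive numbers $\varepsilon_j$, for $j\in\mathbb Z$, with sum at most $\varepsilon$.

**Case 1: there is a bridge.** The bridge has a collider, since $Y$ is not an ancestor of $X$. Take its colliders, in order, as stations. If the first edge points into $X$, put $X$ before them as the first station.

The first station sees $X$. The last station sees $Y$ and is a proper descendant of $Y$. Between consecutive stations the bridge has the form $\leftarrow\cdots\leftarrow U\to\cdots\to$, with all its interior nodes unmeasured. Let $U$ draw the source and let the other nodes copy it, with blank as the mark $0$.

Define the overlay $g^b$, for $b\in\{0,1\}$, as follows. Run chain $b$ of Lemma 4, and relay each $s_b(d_j)$ to $S$. Independently, relay from $Y$ the function $N_b(e)$, where

$$N_0=1,\qquad N_1(e)=1/\big(1+\gamma1\{e=e^*\}\big).$$

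To apply Lemma 3, interpolate the reciprocals linearly between $b=0$ and $b=1$.

By (4), the selected probability of the station outputs and relay components is

$$N_b(e)\,Q_b(\mathbf d\mid e)\prod_js_b(d_j)$$

times a positive function that does not depend on $b$. By (5), these expressions for $b=0$ and $b=1$ are proportional. Summing out the unmeasured components shows that $g^0$ and $g^1$ are twins. Also, $g^b$ is $\big(B\delta+b(\gamma+h\gamma^{1/h})\big)$-quiet, where $B$ depends only on $G$.

Next we compute $\rho$. The last station and its relay lie outside $\mathbf K$. The joint law of the other stations and their relays does not depend on $\eta$. The relay of $N_b$ meets $\mathbf K$ only at $Y$. By (3), its component there is $0$ with probability $N_b(e)\kappa(0\mid e)$. Hence

$$g^b(\mathbf a_{\mathbf K}=0\mid e)=\phi_b(\xi)\,N_b(e)\,\kappa(0\mid e)$$

for a positive function $\phi_b$. It follows that $\rho(g^1)/\rho(g^0)=\operatorname{cr}N_1$. This equals $1+\gamma$ for $e^*=(1,0)$ and $1/(1+\gamma)$ for $e^*=(1,1)$.

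For each $j\in\mathbb Z$, build such a pair with $g_j^0$ being $\varepsilon_j$-quiet and with

$$\log\frac{\rho(g_j^1)}{\rho(g_j^0)}=\begin{cases}2^{-j},&j\ge1,\\(-1)^j,&j\le0.\end{cases}$$

For $j\ge1$ we have $\gamma_j=\exp(2^{-j})-1$, so $\sum_{j\ge1}(\gamma_j+h\gamma_j^{1/h})<\infty$.

Let $J\subseteq\mathbb Z$ have finitely many nonpositive elements. Lemma 2 applies to the product that uses $g_j^1$ for $j\in J$ and $g_j^0$ otherwise. All these products are twins, and the one with $J=\emptyset$ is $\varepsilon$-quiet. Every real number is an integer plus a sum of distinct terms $2^{-j}$ with $j\ge1$. So $\log\rho$ takes every real value on these products.

**Case 2: Condition 1 fails.** There is a path between $S$ and $Y$ that is open given $X,\mathbf C$ and points into both endpoints. Let $R_1,\dots,R_q$ be its forks, listed from $S$, where $q\ge1$. There is one collider between each two consecutive forks.

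Fix $\lambda>0$ and a function $N:\{0,1\}^2\to(0,1]$ with $\operatorname{cr}N=\lambda$. For parameters $H>0$ and $\delta,\nu\in(0,1)$, define overlays $g^t$, for $t\in[0,1]$, as follows.

- $R_1$ draws a bit whose odds of being $1$ are $\delta(1+tH)$. Every other fork draws $1$ with probability $\delta$. These bits are copied along the arrows of the path.
- Each collider adds its two incoming bits modulo $2$. The sum is copied, in separate components, along a shortest directed path to $\{X\}\cup\mathbf C$.
- $Y$ draws a bit. It is $0$ if the incoming bit is $0$, and it is $0$ with probability $N(e)$ otherwise.
- Each of these components, except the fork bits, is flipped independently with probability $\nu$.
- The function $s_t(0)=1$, $s_t(1)=1/(1+tH)$ of the bit at $R_1$ is relayed along the segment from $R_1$ to $S$.

The law of the bit at $R_1$, multiplied by $s_t$, is proportional to $(1,\delta)$ for every $t$. By (4), the $g^t$ are twins. The flips ensure positivity, and $g^0$ is as quiet as we wish when $\delta$ and $\nu$ are small.

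The relay avoids $\mathbf K$, since its interior nodes are non-colliders of an open path. In the limit $\nu=0$, the collider sums all vanish exactly when the fork bits agree. In that limit, up to a factor independent of $e$,

$$g^t(\mathbf a_{\mathbf K}=0\mid e)\ \propto\ (1-\delta)^{q-1}+\delta^q(1+tH)\,N(e).\tag{6}$$

Choose first $\delta$ small, then $H$ large, then $\nu$ small. We obtain any prescribed quietness for $g^0$, together with $\rho(g^1)\in[\lambda/2,2\lambda]$. The function $t\mapsto\rho(g^t)$ is continuous.

For each $j\in\mathbb Z$, carry this out with $\lambda=2^j$ and quietness $\varepsilon_j$. Form the products in which at most one factor has $t\ne0$. By Lemma 2 they are twins, and the product with every $t=0$ is $\varepsilon$-quiet. Their values of $\rho$ form a union of intervals with a common point. Since $\rho(g_j^0)\to1$ as $|j|\to\infty$, this union contains arbitrarily small and arbitrarily large numbers. It is therefore $(0,\infty)$.

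In both cases, Lemma 1 completes the proof. □

### Theorem 3

If $\mathbf C$ blocks every back-door path, then $COR=OR$ in every positive model, and Theorems 1 and 2 apply.

Otherwise, take a back-door path that is open given $\mathbf C$. It points into $Y$, because no proper descendant of $Y$ is an ancestor of $X$ or of $\mathbf C$. Use the overlays of Case 2 on this path, with the forks listed from $X$, and make two changes.

First, the collider sums are copied to $\mathbf C$. The directed paths used for this avoid $X$ and $Y$, since $\mathbf C$ contains no descendant of $X$.

Second, the segment from $R_1$ to $X$ carries only the relay, which continues from $X$ along a directed path to $S$. This relay avoids $\mathbf C$ but may pass through $Y$.

The overlays are twins, with the same quietness as before. Under $do(a_X=0)$, the relay after $X$ is independent of $e$ and of all the bits. Its component at $Y$, if there is one, is $0$ with a positive probability that cancels from the cross-ratio. Thus (6) holds for the probability that defines $\rho^{do}$. The rest of Case 2 applies with $\rho^{do}$ in place of $\rho$, and Lemma 1 gives dense vacuity. □

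### Theorem 4

(if part) Let two models have the same selected law $F$, with screens $s_1,s_2$ and $s_1',s_2'$. The identity preceding (1) holds with $f_2=s_2/s_2'$ and with $f_1$ proportional to $s_1'/s_1$. Both of its sides are proportional to $F/(s_1s_2')$. For $p\ge2$, the Cauchy–Schwarz inequality gives

$$E_F\big[1/(s_1s_2')\big]\le E_F[\omega\omega']<\infty.$$

The sums in (1) are therefore finite, and the ORs agree.

(only if part) Let $1\le p<2$, and choose $\Lambda>1$ with $\Lambda^{2-p}>4$. Relabel the ranges of $W_1,W_2$ as $\mathbb Z$. On cells $z=(i,j)$, define the selection probabilities of models $0$ and $1$ by

$$s^0(z)=\Lambda^{-i^+-j^-},\qquad s^1(z)=\Lambda^{-i^--j^+}.$$

Each is a product of two screens, and $s^1(z)/s^0(z)=\Lambda^{i-j}$.

A *box* of type $b$ and mass $\mu$ at $(i,j)$ is defined as follows. Put $i'=j+(-1)^b$ and $j'=i-(-1)^b$. Its *main* cells are $(i,j)$ and $(i',j')$. Its *side* cells are $(i,j')$ and $(i',j)$. Coinciding cells are counted with multiplicity. The box puts mass $\mu$ on each main cell when $x\oplus y=b$, and on each side cell otherwise.

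A box can be generated from a fair bit $u$ stored in $U$. Let $W_1=i$ if $u=x$, and $W_1=i'$ otherwise. Let $W_2=j$ if $u=y\oplus b$, and $W_2=j'$ otherwise. Consequently, any summable mixture of boxes and point masses gives, after normalization, a law $P(w_1,w_2\mid x,y)$ allowed by the diagram. The normalizing constant does not depend on $(x,y)$.

At every cell of $\mathbb Z^2$, start a tree of boxes whose root has type $0$ and positive mass. A box of type $b$ and mass $\mu$ has one child at each of its side cells. Each child has type $1-b$ and mass $2\mu/\Lambda$.

Let $m^b(z)$ and $n^b(z)$ be the total main and side masses at $z$ from boxes of type $b$, each multiplied by $s^b(z)$. Put $T=m^0+m^1+n^0+n^1$. We claim that the root masses can be chosen so that

$$\sum_zT(z)\big(s^0(z)^{-p}+s^1(z)^{-p}\big)<\infty.\tag{7}$$

Consider one tree, with root mass $\mu$ and root coordinates bounded by $\ell$ in absolute value. At depth $n$ it has $2^n$ boxes, each of mass $\mu(2/\Lambda)^n$. Their cells satisfy $|i|,|j|\le\ell+n+1$ and $|i-j|\le2\ell+3$. Both $i^++j^-$ and $i^-+j^+$ are at most $\max(|i|,|j|,|i-j|)$. On these cells, therefore,

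$$s^b(z)\,s^{b'}(z)^{-p}\le B_\ell\,\Lambda^{n(p-1)}\qquad(b,b'\in\{0,1\}),$$

with $B_\ell$ independent of $n$. The tree contributes at most $8B_\ell\,\mu\sum_n(4\Lambda^{p-2})^n$ to (7), and this is finite. There are countably many trees, so small enough root masses give (7).

At a side cell of a box of type $b$, we have $s^{1-b}=\Lambda s^b$. The child at that cell thus contributes twice as much to $m^{1-b}$ as its parent contributes to $n^b$. Counting the roots as well, we obtain $m^1\ge2n^0$ and $m^0>2n^1$ at every cell. Hence

$$\alpha^0=m^0+2m^1-2n^0-2n^1,\qquad \alpha^1=m^0+m^1-n^0-2n^1$$

are positive and at most $2T$.

Let model $b$ use all boxes of type $b$, together with a point mass $\alpha^b(z)/s^b(z)$ at each $z$. The total mass is finite by (7). After multiplication by $s^b$, the unnormalized masses are as follows.

| | $x=y$ | $x\ne y$ |
|---|---|---|
| model 0 | $m^0+\alpha^0$ | $n^0+\alpha^0$ |
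| model 1 | $n^1+\alpha^1$ | $m^1+\alpha^1$ |

Substitution gives $m^0+\alpha^0=2(n^1+\alpha^1)$ and $n^0+\alpha^0=m^1+\alpha^1$.

Let $X$ be uniform in both models. Put $P(Y=x\mid X=x)=1/2$ in model $0$ and $2/3$ in model $1$. The two selected laws then coincide, are positive, and are bounded by a constant times $T$. By (7), both weights have a finite $p$-th moment. The ORs are $1$ and $4$. □
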